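\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}{Example}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\bigskip}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\prob}[3]{\begin{description}
\item[Name:] #1 \item[Given:] #2 \item[Question:] #3
\end{description}}

\begin{document}
\sloppy

\title{The Price of Removing Ties from Majority Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The majority graph of two voters with ties is known to be the majority graph
of two voters without ties. We determine what happens for every other number
of voters: for every $k \neq 2$, the majority graph of $k$ weak orders can
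require $2k$ total orders, and $2k$ always suffice. If the majority graph is a
tournament, then three or five voters can always break their ties without
changing it, but for all sufficiently large odd $k$ the worst case is exactly
$2k-1$ total orders. For every fixed even $k \ge 4$, it is NP-complete to decide
whether $k$ given weak orders can be replaced by $k$ total orders. Finally, top
orders that are single-peaked in Lackner's sense induce every weighted majority
graph, so the Kemeny winner problem is $\Theta_2^p$-complete for them.
\end{abstract}

\section{Introduction}

Many election systems look only at which candidate wins each head-to-head
contest. This information is the majority graph of the election.
McGarvey~\cite{mcg} showed that every asymmetric directed graph is the majority
graph of some collection of total orders, and much of the computational study
of these systems rests on his theorem. A fixed number of voters can induce only
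some graphs. Which ones they can induce, and which problems remain hard on
those graphs, has been studied mostly for tie-free
votes~\cite{bachmeier,brandt-frank,chi-har}.

Real ballots often contain ties, so it is natural to ask how much ties add.
Fitzsimmons and Hemaspaandra~\cite{fh15} showed that for two voters they add
nothing: two weak orders and two total orders induce the same majority graphs.
For $k$ voters there is a simple but expensive way to remove ties. One makes
two copies of each voter and breaks the ties of the copies in opposite ways.

Our main result is that this doubling cannot be improved by even one voter.
For every $k \neq 2$, some majority graph of $k$ weak orders requires $2k$ total
orders (Theorem~\ref{thm:graphs}). That graph has many tied contests, and one
might expect the cost to disappear when every contest has a winner, i.e., when
the majority graph is a tournament. It does disappear for three and for five
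voters (Theorem~\ref{thm:five}). In general, however, the absence of tied
contests saves just one voter. For all sufficiently large odd $k$, some
tournament induced by $k$ weak orders requires $2k-1$ total orders, and $2k-1$
always suffice (Theorem~\ref{thm:tournaments}). These lower bounds hold for
arbitrary total orders, which need not resemble the original votes. They use
Ramsey theory, and the number of candidates is very large.

We also study the effect of ties on complexity. For every fixed even $k \ge 4$,
it is NP-complete to decide whether $k$ given weak orders can be replaced by $k$
total orders (Corollary~\ref{cor:replace}). The proof uses a rigidity theorem:
for fixed $k \ge 2$, one can add polynomially many candidates to a $k$-voter
election so that its majority graph forces every original strict preference,
up to renaming the voters. Fitzsimmons and Hemaspaandra~\cite{fh15} found that
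ties can make Borda manipulation hard for single-peaked voters. We show that in
the same model single-peakedness places no restriction at all on the pairwise
margins (Theorem~\ref{thm:sp}).

Section~\ref{sec:prelim} contains our definitions and the two Ramsey theorems
that we use. Section~\ref{sec:free} gives the cases where ties cost nothing,
Section~\ref{sec:double} proves the main lower bounds,
Section~\ref{sec:sp} treats single-peaked voters, and Section~\ref{sec:hard}
proves the NP-completeness results. Related work is in
Section~\ref{sec:related} and open problems are in Section~\ref{sec:open}.

\section{Preliminaries}\label{sec:prelim}

A \emph{profile} is a finite list of votes over a finite set of candidates.
Each vote is a \emph{weak order}, i.e., a ranking in which candidates may be
tied and being tied is transitive. A \emph{total order} has no ties, and a
\emph{top order} has ties only among its last-ranked candidates.

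The \emph{margin} of $x$ over $y$ is the number of voters with $x > y$ minus the
number with $y > x$. A profile \emph{induces} the \emph{majority graph} that has
the edge $x \to y$ exactly when this margin is positive. The graph is a
\emph{tournament} if no two distinct candidates have margin zero.

A \emph{refinement} of a weak order is a total order that keeps all of its
strict preferences. A refinement of a profile refines each vote. It is
\emph{faithful} if it induces the same majority graph as the profile.

\begin{example}
The profile $(a \sim b > c,\ c > a \sim b)$ induces the graph with no edges.
Its refinement $(a > b > c,\ c > b > a)$ is faithful, and its refinement
$(a > b > c,\ c > a > b)$ is not.
\end{example}

For $k \ge 1$, let $\price(k)$ be the least $n$ such that every majority graph
induced by $k$ weak orders is induced by at most $n$ total orders. Define
$\price_T(k)$ in the same way, but only for majority graphs that are
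tournaments. We write $[N]$ for $\{1,\ldots,N\}$ and $\|w\|$ for the sum of the
absolute values of the entries of a vector $w$.

\subsection{Election Problems}

In each of the following problems $k$ is fixed. All three are clearly in NP.

\prob{$k$-Tie-Breaking}
{A profile of $k$ weak orders.}
{Does it have a faithful refinement?}

\prob{$k$-Replacement}
{A profile of $k$ weak orders.}
{Is its majority graph induced by some $k$ total orders?}

\prob{$k$-Weak-Inducibility}
{An asymmetric directed graph.}
{Is it induced by some $k$ weak orders?}

\subsection{Ramsey Theory}

Our candidates will often be the points of a grid $[N]^r$. The \emph{sign
vector} of a pair $(x,y)$ has the entries $s_i = \sgn(x_i-y_i)$. A
\emph{lexicographic} vote is given by a list of distinct coordinates, each with
a sign. It compares two points at the first listed coordinate where they
differ. It prefers the larger value if the sign is $+$ and the smaller value if
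the sign is $-$. If there is no such coordinate, it ties the two points. Signs
are $+$ in the votes that we construct, unless we say otherwise.

\begin{theorem}\label{thm:fg}\cite{fis-gra}
For all $r$ and $q$ there is an $N$ such that every total order on $[N]^r$ is
lexicographic on some subgrid $S_1 \times \cdots \times S_r$ with all
$|S_i| = q$.
\end{theorem}

By repeated application, any bounded number of total orders are all
lexicographic on a common subgrid. The second tool is the product Ramsey
theorem.

\begin{theorem}\label{thm:product}\cite{grs}
For all $r$, $c$, and $q$ there is an $N$ such that, whenever the $r$-tuples of
two-element subsets of $[N]$ are colored with $c$ colors, there are $q$-element
sets $S_1,\ldots,S_r \subseteq [N]$ for which all tuples $(T_1,\ldots,T_r)$ with
$T_i \subseteq S_i$ have the same color.
\end{theorem}

\section{Results}

\subsection{Ties Cost Nothing}\label{sec:free}

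\begin{theorem}\label{thm:two}\cite{fh15}
Every profile of two weak orders has a faithful refinement.
\end{theorem}

An odd number of total orders can induce only a tournament. For three and five
voters this is the only obstacle. As in the proof of Theorem~\ref{thm:two}, we
let an indifferent voter defer to another voter.

\begin{theorem}\label{thm:five}
Every profile of three or five weak orders that induces a tournament has a
faithful refinement.
\end{theorem}
\begin{proofs}
Number the $k$ voters modulo $k$. To compare two candidates, the new voter $i$
follows the first original voter who does not tie them. If $k=3$, it consults
the voters in the order $i,i+1,i+2$. If $k=5$, it consults them in the order
$i,i+1,i+3,i+2,i+4$. No pair is tied by all voters, so this is a refinement.

Let $x \to y$ be an edge. If no original voter prefers $y$, then every new voter
prefers $x$. If nobody ties the pair, its margin is unchanged. If exactly one
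voter ties it, the margin is even, hence at least 2, and so it stays positive.

In the only remaining case $k=5$, two voters prefer $x$, one prefers $y$, and
two voters $i$ and $j$ are indifferent. If $j=i+1$, then $i$ follows $i+3$ and
$j$ follows $i+2$. The case $i=j+1$ is symmetric. Otherwise they follow $i+1$
and $j+1$. So they always follow different voters, and at least one of them
supplies a third vote for $x$.
\end{proofs}

\subsection{Ties Double the Electorate}\label{sec:double}

The upper bounds follow from two standard arguments~\cite{mcg,bachmeier}.
Replace each vote by two \emph{opposite refinements}, i.e., two refinements that
disagree on every tied pair. This doubles all margins. If no margin is zero, we
can then delete any one voter.

\begin{observation}\label{obs:upper}
For all $k \ge 1$, $\price(k) \le 2k$ and $\price_T(k) \le 2k-1$.
\end{observation}

\begin{theorem}\label{thm:graphs}
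For all positive $k \neq 2$, $\price(k) = 2k$.
\end{theorem}
\begin{proofs}
For $k=1$ use the vote $a > b \sim c$. For $k \ge 3$ let the candidates be
$[N]^k$ with $N$ large, and let voter $i$ rank them by coordinate $i$ alone. The
margin of a pair is the sum of the entries of its sign vector.

Suppose that fewer than $2k$ total orders induce the same majority graph. By
Theorem~\ref{thm:fg}, they are all lexicographic on a subgrid with two values in
each coordinate. Some coordinate $i$ comes first in at most one of their lists.
For $s \in \{\pm1\}^{[k]-\{i\}}$ and $\sigma \in \{-1,0,1\}$, write $(s,\sigma)$
for the sign vector that extends $s$ by the entry $\sigma$ in coordinate $i$.
All of these vectors occur in the subgrid.

A voter whose list does not begin with $i$ ignores $\sigma$. If there is a voter
whose list begins with $i$, let $j$ be its second coordinate and let $\eta$ be
the product of its first two signs. Otherwise choose $j \neq i$ and
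$\eta = \pm1$ arbitrarily. In both cases every voter votes the same way on
$(s,0)$ as on $(s,\eta s_j)$. Hence, for all $s$,
\[
\sgn\Big(\sum_{\ell \neq i} s_\ell\Big) =
\sgn\Big(\eta s_j + \sum_{\ell \neq i} s_\ell\Big).
\]
If $k$ is odd, this fails when the entries of $s$ sum to 0. If $k$ is even, it
fails when they sum to 1 and $s_j=-\eta$, which is possible since $k-1 \ge 3$.
\end{proofs}

\subsubsection*{Tournaments}

The proof above relies on tied contests, and by Theorem~\ref{thm:five} this is
unavoidable for $k=3$ and $k=5$. For large $k$ we can do without them.

\begin{theorem}\label{thm:tournaments}
For all sufficiently large odd $k$, $\price_T(k) = 2k-1$.
\end{theorem}

The idea is as follows. We build an election with about $\sqrt{k}$ groups of
voters, where an odd number of voters in each group have ties. A small profile
of total orders must make an odd error when it imitates a group. The errors of
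any two groups must cancel on the pairs of candidates that both groups tie, and
three odd numbers cannot cancel in pairs. Extra voters can repair this in some
places, but there will be too many places to repair.

We first need a fact about weighted majority games. It will tell us that a small
profile with the right contest winners has either the right margins or almost
exactly twice the right margins.

\begin{lemma}\label{lem:weights}
Let $w$ be an integer vector with $d$ designated entries, all equal to 2. Let
$O$ be the set of its other positions. Suppose that $\|w_O\| \le d/100$ and that
exactly seven entries of $w_O$ are odd. Let $\hat w$ be an integer vector with
$\|\hat w\| \le 4.1d$ such that $\sgn(\hat w \cdot s) = \sgn(w \cdot s)$ for all
$\pm1$-vectors $s$. Then $\hat w = w$ or $\|\hat w - 2w\| \le 1$.
\end{lemma}
\begin{proofs}
Note that $d \ge 700$. For $\sigma \in \{\pm1\}^O$ let
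$j(\sigma) = (1-w_O \cdot \sigma)/2$. This is an integer of absolute value at
most $d/100$. Call $\sigma$ \emph{admissible} if $j(\sigma) \equiv d \pmod 2$.
If $s$ extends an admissible $\sigma$ by signs that sum to $j(\sigma)$, then
$w \cdot s = 1$, and so $\hat w \cdot s \ge 1$.

Flipping a sign of $\sigma$ changes admissibility exactly when the entry of $w$
there is odd. As there are several odd entries, each sign averages to zero over
the admissible $\sigma$. So some admissible $\sigma$ has
$\hat w_O \cdot \sigma \le 0$.

Let $b_1 \le \cdots \le b_d$ be the designated entries of $\hat w$, and let
$q = \lfloor d/4 \rfloor$. Call the first $q$ of them low, the last $q$ high,
and the others middle. Every middle entry has absolute value at most
$4.1d/q < 17$.

Suppose that $b_q < b_{d+1-q}$. Take an admissible $\sigma$ with
$\hat w_O \cdot \sigma \le 0$. Give the low entries the sign $+$ and the high
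entries the sign $-$. Give $|j(\sigma)|$ middle entries the sign of $j(\sigma)$.
Pair up the remaining middle entries, and in each pair give $+$ to the smaller
entry and $-$ to the other. Then $w \cdot s = 1$, but
$\hat w \cdot s \le -q + 17d/100 < 0$, a contradiction.

So $b_q = \cdots = b_{d+1-q}$. Write $2\lambda$ for this integer. At least
$3d/4$ entries are at least $2\lambda$, so $2\lambda \le 5$. Let
$\rho = \hat w - \lambda w$. Among the seven positions where $w$ is odd, choose
$r$ so that $\mu = |\rho_r|$ is least.

Again give the low entries $+$ and the high entries $-$. On $O-\{r\}$ choose
signs opposite to those of $\rho$. Choose the sign at $r$ to make $\sigma$
admissible, and let the signs of the middle entries, where $\rho$ is zero, sum
to $j(\sigma)$. Then
$1 \le \hat w \cdot s = \lambda + \rho \cdot s \le \lambda - \|\rho\| + 2\mu$.
Since $\|\rho\| \ge 7\mu$, we get
\[
5\mu \;\le\; \|\rho\| - 2\mu \;\le\; \lambda - 1 \;\le\; 3/2.
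\]
As $2\mu$ is an integer, $\mu = 0$. Thus $\hat w_r = \lambda w_r$ with $w_r$
odd, so $\lambda$ is an integer. It follows that $\lambda \in \{1,2\}$ and
$\|\rho\| \le \lambda-1$.
\end{proofs}

\noindent{\bf Proof of Theorem~\ref{thm:tournaments}.}\hspace*{1em}
By Observation~\ref{obs:upper} we need only the lower bound. Choose
$a \in \{1,3\}$ with $k-a \equiv 2 \pmod 4$. Let $h$ be a power of two with
$12\sqrt{k} \le h < 24\sqrt{k}$, and define the integer $d$ by
\[
k = 7 + 2d + (7+a)h.
\]
Since $k$ is large, $k-2d \le d/100$.

Let $H$ be the vector space over GF(2) with $h$ elements. A \emph{block} is a
four-element subset of $H$ with sum zero, and $\calB$ is the set of all blocks.
Any three elements lie in exactly one block. So there are $h(h-1)(h-2)/24$
blocks, fewer than $h^2/6$ of them contain a given element, and $h/2-1$ contain
a given pair. For $Z \subseteq \calB$ let $I(Z)$ be the intersection of the
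blocks in $Z$, where $I(\emptyset)=H$. Note that $|I(Z)| \in \{0,1,2,4,h\}$.

\medskip\noindent\emph{The election.}
The candidates are the points of a grid with $N$ values in each coordinate,
where $N$ is large. There is one coordinate for each block. There are also $7+d$
\emph{plain} coordinates, of which seven are called \emph{single} and $d$ are
called \emph{double}. For each plain coordinate $c$, fix a lexicographic total
order $L_c$ whose list begins with $c$. For each $i \in H$, fix a lexicographic
weak order $W_i$ that lists exactly the blocks not containing $i$. The profile
$W$ consists of the following $k$ votes, all of which are lexicographic.
\begin{itemize}
\item For each single coordinate $c$, one vote $L_c$.
\item For each double coordinate $c$, two votes $L_c$.
\item For each $i \in H$, $a$ votes $W_i$.
\item For each $i \in H$ and each single coordinate $c$, one vote $W_i$ with its
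ties broken by $L_c$.
\end{itemize}

Consider two distinct candidates. Let $Z$ be the set of block coordinates where
they differ, and let $t=|I(Z)|$. The order $W_i$ ties them exactly when
$i \in I(Z)$. If we let each order stand for its vote $\pm1$ on this pair, the
margin is
\begin{equation}\label{eq:margin}
(1+t)\sum_{c \text{ single}} L_c \;+\; 2\sum_{c \text{ double}} L_c
\;+\; (7+a)\sum_{i \notin I(Z)} W_i .
\end{equation}
The coefficients of the terms add up to $k-at$. If $t$ is even, the margin is
therefore odd. Otherwise $t=1$ and all coefficients are even, so the margin is
congruent to $k-a \equiv 2$ modulo 4. Hence $W$ induces a tournament.

\medskip\noindent\emph{Comparing margins.}
Suppose that a profile $V$ of at most $2k-2$ total orders induces the same
tournament. By Theorem~\ref{thm:fg}, we can pass to a subgrid with two values in
each coordinate on which every vote of $V$ is lexicographic.

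Fix $Z \subseteq \calB$. Call the plain coordinates and the blocks in $Z$
\emph{relevant}, and consider the pairs of candidates that differ exactly in the
relevant coordinates. Every $\pm1$-vector $s$ on these coordinates arises from
such a pair. Each voter either ties all of these pairs or decides all of them by
the first relevant coordinate on its list. So the margins in $W$ and $V$ are
$w^Z \cdot s$ and $\hat w^Z \cdot s$ for integer vectors $w^Z$ and $\hat w^Z$,
and $\|\hat w^Z\| \le 2k-2 \le 4.1d$. Let $\Delta^Z = \hat w^Z - w^Z$.

If $t=|I(Z)|$ is 0 or 2, then (\ref{eq:margin}) shows that
Lemma~\ref{lem:weights} applies and that $\|w^Z\| = k-at$. For $t=0$, the second
alternative of the lemma would give $\|\hat w^Z\| \ge 2k-1$. We conclude that
\begin{align}
I(Z)=\emptyset &\ \Longrightarrow\ \Delta^Z = 0, \label{eq:zero}\\
|I(Z)|=2 &\ \Longrightarrow\ \Delta^Z = 0 \text{ or } \|\Delta^Z\| \ge k-7.
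\label{eq:pair}
\end{align}

Let $U$ consist of the votes of $V$ and the reversed votes of $W$. Then
$|U| < 3k$, and the vectors $\Delta^Z$ give the margins of $U$.

Take a voter of $U$, and let $Q_1,\ldots,Q_\ell$ be the blocks on its list that
precede every plain coordinate on its list. The \emph{states} of this voter are
the sets $A_p = \calB - \{Q_1,\ldots,Q_p\}$ for $0 \le p \le \ell$. In state
$A_p$ with $p<\ell$ the voter \emph{reads} $Q_{p+1}$. In state $A_\ell$ it reads
its first plain coordinate, or nothing if it has none.

Let $\gamma(A,c)$ be the sum of the signs of $c$ over the voters of $U$ who read
$c$ in state $A$. A relevant coordinate $c$ is a voter's first relevant
coordinate exactly when the voter reads $c$ in a state that contains $Z$. So
\begin{equation}\label{eq:states}
\Delta^Z_c = \sum_{A \supseteq Z} \gamma(A,c)
\qquad\text{if $c$ is plain or $c \in Z$.}
\end{equation}
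A coordinate read in state $A$ is plain or belongs to $A$. Also, the property
$I(A)=\emptyset$ passes to supersets of $A$. So (\ref{eq:zero}),
(\ref{eq:states}), and downward induction on $|A|$ give
\begin{equation}\label{eq:cancel}
I(A)=\emptyset \ \Longrightarrow\ \gamma(A,c)=0 \text{ for all } c.
\end{equation}

\medskip\noindent\emph{Choosing a block.}
Say that a voter of $U$ \emph{visits} the set $I(A)$ for each of its states $A$.
The sets that a voter visits form a chain, so it visits at most one set of each
size. Call $i \in H$ \emph{popular} if at least $k/3$ voters visit $\{i\}$.
There are fewer than nine popular elements. Call a block $Q$ \emph{spoiled} if
one of the following holds.
\begin{enumerate}
\item[(a)] $Q$ contains a popular element.
\item[(b)] Some voter visits $Q$ or a two-element subset of $Q$.
\item[(c)] For some distinct $i,j \in Q$, some voter has a state $A$ such that
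$I(A)=\{i\}$ and $Q$ is the only block in $A$ that contains $j$.
\end{enumerate}
Condition (a) spoils at most $3h^2/2$ blocks. Through (b), each voter spoils at
most $h/2$ blocks. In (c), the voter determines $i$. Its states are nested, so
for each $j$ it spoils at most one block. In total, at most
\[
\frac{3h^2}{2} + 3k\Big(\frac{h}{2}+h\Big) \le \frac{3h^2}{2} + \frac{h^3}{32}
\]
blocks are spoiled. This is less than $|\calB|$, since $h$ is large. Fix a block
$Q$ that is not spoiled.

For each voter $v$ of $U$, let $A_v$ be its last state that contains $Q$. In
this state $v$ reads $Q$, a plain coordinate, or nothing. Let $\epsilon_v$ be
the sign of the coordinate that it reads, or 0 if it reads nothing. We have
$I(A_v) \subseteq Q$, and $|I(A_v)| \le 1$ since (b) fails. For $i \in Q$ let
\[
U_i = \{v : I(A_v)=\{i\}\} \qquad\text{and}\qquad
\delta_i = \sum_{v \in U_i} \epsilon_v .
\]

\medskip\noindent\emph{Each $\delta_i$ is odd.}
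Since $|I(A_v)| \le 1$, a voter is in $U_i$ exactly when it has some state $A'$
with $Q \in A'$ and $I(A')=\{i\}$. Every voter starts in state $\calB$, and
$I(\calB)=\emptyset$. So the members of $U_i$ are the voters who step from a
state $A$ with $I(A)=\emptyset$ to such a state $A'=A-\{c\}$. Each of them does
so exactly once. By (\ref{eq:cancel}), each such step is taken by an even number
of voters. Hence $|U_i|$ is even.

The members of $U_i$ with $\epsilon_v=0$ are exactly the $a$ reversed copies of
$W_i$. Since $a$ is odd, $\delta_i$ is odd.

\medskip\noindent\emph{For distinct $i,j \in Q$, $\delta_i+\delta_j=0$.}
Let $S$ be the set of blocks that contain both $i$ and $j$, and let
$\{Q\} \subsetneq Z \subseteq S$. Then $I(Z)=\{i,j\}$. By (\ref{eq:cancel}) and
the failure of (b), only states $A$ with $I(A)=\{i\}$ or $I(A)=\{j\}$ contribute
to (\ref{eq:states}). Neither $i$ nor $j$ is popular, and each voter contributes
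to at most one entry. So $\|\Delta^Z\| < 2k/3 < k-7$, and (\ref{eq:pair}) gives
$\Delta^Z=0$.

Add up (\ref{eq:states}) over $c=Q$ and all plain $c$. If a voter $v$ reads one
of these coordinates in a state that contains $Q$, that state is $A_v$.
Therefore
\begin{equation}\label{eq:sum}
\sum_{v \in U_i \cup U_j,\ A_v \supseteq Z} \epsilon_v = 0
\qquad\text{whenever } \{Q\} \subsetneq Z \subseteq S .
\end{equation}
Let $v \in U_i \cup U_j$. Since (c) fails, $A_v \cap S$ contains a block other
than $Q$. So the sum of $(-1)^{|Z|}$ over all $Z$ with
$\{Q\} \subsetneq Z \subseteq A_v \cap S$ equals 1. Multiplying (\ref{eq:sum})
by $(-1)^{|Z|}$ and summing over $Z$ now gives $\delta_i+\delta_j=0$.

\medskip
Finally, take three distinct elements $i,j,\ell$ of $Q$. Then
$\delta_i = -\delta_j = \delta_\ell = -\delta_i$. So $\delta_i=0$, although
$\delta_i$ is odd. This contradiction shows that $V$ does not exist.
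\hfill$\Box$\bigskip

Adding a voter who ties all candidates gives the following.

\begin{corollary}
For all sufficiently large even $k$, $2k-3 \le \price_T(k) \le 2k-1$.
\end{corollary}

\subsection{Ties Cannot Be Replaced}\label{sec:sp}

Fix an axis $1 < 2 < \cdots < m$ on the candidates. In the model of
Lackner~\cite{lackner}, which is the one used in~\cite{fh15}, a vote is
\emph{single-peaked} if there are no candidates $x<y<z$ such that it strictly
prefers both $x$ and $z$ to $y$. Single-peaked total orders induce only acyclic
majority graphs~\cite{black}. With ties the majority relation need not be
transitive~\cite{fh16}. We show that in fact nothing is left of the restriction.

\begin{theorem}\label{thm:sp}
Every antisymmetric $m \times m$ integer matrix $M$ is the margin matrix of a
profile of at most $4m\sum_{x<y}|M_{xy}|$ top orders that are single-peaked, in
Lackner's model, with respect to the given axis.
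\end{theorem}
\begin{proofs}
For an interval $J$ of the axis, let $T_J$ be the antisymmetric matrix whose
entry at $(x,y)$, for $x<y$, is 1 if $x,y \in J$ and is 0 otherwise. Note that
$T_J=0$ if $|J| \le 1$. For $|J| \ge 2$ take the following single-peaked top
orders.
\begin{itemize}
\item One vote that ranks $J$ from left to right and ties the rest last.
\item For each $z \notin J$, one vote that ranks $z$ first and ties the rest.
\end{itemize}
These votes cancel on every pair that is not contained in $J$, so their margin
matrix is $T_J$. Ranking $J$ from right to left gives $-T_J$ instead. Each of
these profiles has at most $m$ votes. For $x<y$, the matrix
\[
T_{[x,y]} - T_{[x+1,y]} - T_{[x,y-1]} + T_{[x+1,y-1]}
\]
has the entry 1 at $(x,y)$, the entry $-1$ at $(y,x)$, and zeros elsewhere. Take
$|M_{xy}|$ copies of it or of its negative.
\end{proofs}

So in polynomial time we can replace any unweighted profile by a profile of
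single-peaked top orders with the same margins.

\begin{corollary}\label{cor:sp}
For every election system whose winners depend only on the margins, the winner
problem and the problems of control by adding, deleting, or partitioning
candidates, all with unweighted voters, reduce in polynomial time to the same
problems for single-peaked top orders.
\end{corollary}

For example, a Kemeny winner is a candidate who is first in some total order
that maximizes the sum of the margins of its ordered pairs. Recognizing Kemeny
winners is $\Theta_2^p$-complete in general~\cite{hsv} and is in P for
single-peaked total orders~\cite{bbhh}. By Corollary~\ref{cor:sp}, it is
$\Theta_2^p$-complete for single-peaked top orders.

\subsection{Removing Ties Is Hard}\label{sec:hard}

By Section~\ref{sec:free}, $k$-Tie-Breaking and $k$-Replacement are in P for
$k \in \{2,3,5\}$. Four voters behave differently.

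\begin{theorem}\label{thm:breaking}
For every even $k \ge 4$, $k$-Tie-Breaking is NP-complete.
\end{theorem}
\begin{proofs}
We can always add a total order and its reverse, so let $k=4$. We reduce from
3-Satisfiability. The candidates are points of $\mathbb{Z}^4$, and voter $i$
ranks them by coordinate $i$. Every tied pair will be of one of the following
two kinds. A refinement is then faithful exactly when it obeys both rules.
\begin{enumerate}
\item[(R1)] Two voters tie the pair and the other two disagree on it. The two
ties must be broken in opposite ways.
\item[(R2)] One voter ties the pair and the others split two to one. The tie
must be broken in favor of the majority.
\end{enumerate}

A \emph{link} is an ordered pair $(x,y)$ of the first kind, with one of its
indifferent voters named the \emph{back} voter and the other the \emph{forward}
voter. From $x$ to $y$, one coordinate \emph{rises} and one \emph{drops}. Every
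drop will be by 1, and every rise will be by at least 2 unless we say otherwise.
In a faithful refinement, call the link \emph{active} if its forward voter has
$x>y$, or equivalently if its back voter has $y>x$.

Let $(x,y)$ have back voter $i$ and forward voter $j$, and let $\ell$ and $m$ be
the other two voters. To \emph{extend} $(x,y)$ toward $\ell$, obtain a point $z$
from $y$ by a rise in coordinate $i$ and a drop in coordinate $m$. Then $(y,z)$
is a link with back voter $j$ and forward voter $\ell$.

Voter $j$ ties $x$ and $z$, and voter $i$ prefers $z$. Voters $\ell$ and $m$
disagree on this pair, since the rise of $(x,y)$ exceeds the drop of $(y,z)$.
So (R2) forces $z>x$ for voter $j$. Hence \emph{every extension of an active
link is active}. We may also extend a link toward both $\ell$ and $m$, using
different rises. The two new points then form a pair of the second kind.

For each variable take a pair $(x,y)$ of the first kind that is tied by voters 1
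and 2. Regard it as two links, one for each literal, with forward voters 2 and
1, respectively. Exactly one of them is active. Extend the first toward 3 and
the second toward 4. By further extensions, branch out to a separate link for
each occurrence of each literal.

For each clause take a point $p$ whose coordinates are all large. Add the
candidates $x=p-e_3$, $y=p-e_4$, and $z=p-e_2$, where the $e_i$ are the unit
vectors. Then $(x,y)$, $(y,z)$, and $(z,x)$ are links that rise by 1 and have
forward voter 1. Continue the links of the three literal occurrences by chains
of extensions that end at $x$, $y$, and $z$, and whose last links have back and
forward voters $(3,2)$, $(4,3)$, and $(2,4)$, respectively. Each clause link is
then an extension of the last link of its chain.

Such chains exist. An extension can change the pair of voters from $(i,j)$ to
any $(j,\ell)$ with $\ell \notin \{i,j\}$. So a bounded number of extensions can
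reach any pair of voters and let every coordinate rise along the way. Since $p$
is large, we can choose these rises so that the chain ends at the desired point.

The intended sets of tied candidates are the following. For each extended link
$(x,y)$, its forward voter ties $x$, $y$, and the set $Z$ of the one or two
points that extend it. For each clause, voter 1 ties its three candidates. The
sets of any one voter are disjoint. If some other coordinates happen to be
equal, we break those ties arbitrarily, keeping each intended set together.
This does not affect any pair inside an intended set. The construction takes
polynomial time.

Given a faithful refinement, make a literal false if its first link is active.
The three links of a clause cannot all be active, since voter 1 would then have
a cycle. So every clause has a true literal.

Conversely, take a satisfying assignment. Declare active exactly the links that
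come from false literals. In addition, if all three literals of a clause are
true, declare one of its three clause links active. Every clause now has both an
active and an inactive link, so voter 1 can order its candidates accordingly.
For an extended link $(x,y)$, its forward voter uses
\begin{itemize}
\item $Z>x>y$ if the link and its extensions are active,
\item $y>Z>x$ if the link and its extensions are inactive, and
\item $Z>y>x$ if the link is inactive and its only extension is active.
\end{itemize}
Within $Z$ it follows the majority. This refinement obeys (R1) and (R2).
\end{proofs}

In $k$-Replacement the total orders need not refine the given votes. The
following rigidity theorem forces them to do so.

\begin{theorem}\label{thm:rigid}
Fix $k \ge 2$. Given a profile $W$ of $k$ weak orders over $X$, one can extend
it in polynomial time to a profile $W'$ over a larger candidate set, without
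creating new ties, so that the following holds. If a profile $V$ of $k$ weak
orders induces the majority graph of $W'$, then, after renumbering, each vote
of $V$ contains all strict preferences of the corresponding vote of $W$.
\end{theorem}
\begin{proofs}
First add $k$ \emph{anchor} candidates at the top of each vote, without ties,
with the $j$th anchor first in vote $j$. Suppose that there are now $m$
candidates. Let $N$ be large in terms of $k$ alone. Give the candidates
coordinates in $\{N+1,2(N+1),\ldots,m(N+1)\}$ so that voter $j$ ranks them by
coordinate $j$. The $m+1$ runs of $N$ integers just below, between, and just
above these values are the \emph{gaps}.

Add a candidate for every point whose $k$ coordinates all lie in gaps. In $W'$,
voter $j$ ranks by coordinate $j$ and breaks ties among the added candidates
arbitrarily. Call a pair \emph{generic} if it differs in every coordinate. The
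margin of a generic pair in $W'$ is the sum of the entries of its sign vector.

Let $V$ induce the majority graph of $W'$. Let $F$ consist of the anchors and
any two members of $X$. In each coordinate, the values of $F$ cut the line into
at most $k+3$ open intervals. Choose one gap in each interval. A \emph{box} is a
product of $k$ chosen gaps, one for each coordinate. Since $N$ is large, we can
shrink each chosen gap to five values so that the following hold.
\begin{enumerate}
\item[(i)] Each vote of $V$ has two opposite refinements that are lexicographic
on every box.
\item[(ii)] The votes of $V$ on a generic pair, taken from $F$ and the boxes,
depend only on its sign vector and on which boxes or members of $F$ it comes
from.
\end{enumerate}
For (i), use Theorem~\ref{thm:fg} repeatedly. For (ii), color each choice of two
values from every chosen gap by the restriction of $V$ to $F$ and the resulting
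grid, with the grid points named by their relative positions. Apply
Theorem~\ref{thm:product}. Then discard the largest value of each gap, so that a
lone value can always serve as the smaller of two.

\medskip\noindent\emph{One box.}
On a box, the two refinements of a vote have the same first coordinate.
Otherwise there would be candidates $x$ and $z$ on which they agree, and a
candidate $y$ that one refinement puts above both and the other puts below both.
The vote would tie $y$ with $x$ and with $z$, but not $x$ with $z$.

So each voter either ties all generic pairs of the box or follows one signed
coordinate whenever two candidates differ in it. The result of a generic contest
depends on each of the $k$ entries of its sign vector, and is nondecreasing in
each. Hence each coordinate $j$ is followed by exactly one voter, and with the
sign $+$. Call this voter the \emph{owner} of $j$ in the box.

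\medskip\noindent\emph{Two boxes.}
Let the boxes $B$ and $B'$ differ only in their gap for coordinate $i$. Consider
generic pairs $(x,y)$ with $x \in B$ and $y \in B'$. By (ii) we may take $y$ to
be the center of $B'$. Any two possible sign vectors with the same $j$th entry
are realized by points $x$ and $x'$ with $x_j<x'_j$, and also by points with
$x_j>x'_j$. By transitivity, the vote of the owner of $j$ in $B$ depends only on
$s_j$ and is never a tie.

For $j \neq i$, the result of the contest depends on $s_j$. So the vote of the
owner of $j$ in $B$ takes both values, and it is the only vote that depends on
$s_j$. The same is true of the owner of $j$ in $B'$. Thus $B$ and $B'$ have the
same owner for each $j \neq i$, and hence also for $i$. It follows that the
owners are the same in all boxes.

\medskip\noindent\emph{The members of $F$.}
Let $y \in F$. By (ii), each voter ranks a whole box above $y$ or ranks it below
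$y$, since no voter ties a whole box. We just saw that the owner of $j$
interleaves two boxes that differ in one coordinate other than $j$. So its
choice depends only on the gap of the box for coordinate $j$.

Take any two chosen gaps for coordinate $j$, one below $y_j$ and one above it.
In the other coordinates choose gaps whose signs relative to $y$ sum to 0 or 1.
The result against $y$ improves when we move from the lower box to the upper
box, and only the vote of the owner of $j$ can change. So this voter ranks a box
above $y$ exactly when its gap for coordinate $j$ lies above $y_j$.

If $x,y \in F$ and $x_j>y_j$, some chosen gap lies between these values, and so
the owner of $j$ has $x>y$. In particular, the owner of $j$ is the unique voter
who ranks the $j$th anchor above the other anchors. So the owners do not depend
on $F$, and they give the required renumbering.
\end{proofs}

\begin{corollary}\label{cor:replace}
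For every even $k \ge 4$, $k$-Replacement is NP-complete.
\end{corollary}
\begin{proofs}
Map an instance $W$ of $k$-Tie-Breaking to $W'$. Since $W'$ has no new ties, a
faithful refinement of $W$ gives one of $W'$. Conversely, by
Theorem~\ref{thm:rigid}, any $k$ total orders that induce the majority graph of
$W'$ restrict to a faithful refinement of $W$.
\end{proofs}

Although ties enlarge the class of inducible graphs, Theorem~\ref{thm:rigid}
lets us carry the following result of Brandt and Frank over to weak orders.

\begin{theorem}\label{thm:bf}\cite{brandt-frank}
For every fixed $k \ge 3$, it is NP-complete to decide whether a directed graph
is induced by $k$ total orders.
\end{theorem}

\begin{corollary}\label{cor:weak}
For every $k \ge 3$, $k$-Weak-Inducibility is NP-complete.
\end{corollary}
\begin{proofs}
Let $D$ be an asymmetric directed graph with $m$ vertices. Apply
Theorem~\ref{thm:rigid} to $k$ identical total orders over a set $X$ of $km$
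candidates, and let $R$ be the resulting majority graph. Obtain $D'$ by
replacing each vertex of $D$ with a copy of $R$, where the edges between copies
follow $D$. If $k$ total orders induce $D$, then substituting voter by voter
gives $k$ total orders that induce $D'$.

Conversely, let $k$ weak orders induce $D'$. No voter ties two members of the
same copy of $X$. Choose one member from each copy of $X$ in turn, avoiding ties
with earlier choices. This is possible because each earlier choice excludes at
most $k$ members. On the chosen candidates the votes are total orders that
induce $D$.
\end{proofs}

\section{Related Work}\label{sec:related}

The closest earlier result is the two-voter theorem of Fitzsimmons and
Hemaspaandra~\cite{fh15}. Their study of ties builds on that of Narodytska and
Walsh~\cite{nar-wal} for top orders. Menon and Larson~\cite{men-lar} give
further cases where single-peaked top orders make manipulation and bribery hard.

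The least number of total orders that induce a graph is called its majority
dimension. Stearns~\cite{stearns} and Erd\H{o}s and Moser~\cite{erd-mos} showed
that its maximum for $m$ candidates is $\Theta(m/\log m)$. Bachmeier et
al.~\cite{bachmeier} and Chindelevitch and Harutyunyan~\cite{chi-har} study
graphs of small majority dimension. Eoh and Kim~\cite{eoh-kim} study the
analogous parameter for weak orders, the weak majority dimension.
Theorems~\ref{thm:two} and~\ref{thm:graphs} give the best possible bound on the
first parameter in terms of the second.

Corollary~\ref{cor:replace} strengthens Theorem~\ref{thm:bf} for even $k$, since
our hard graphs come with a representation by $k$ weak orders. Only
Corollary~\ref{cor:weak} uses the theorem of Brandt and Frank. A different
setting in which the majority graph nearly determines the preferences is the
assignment domain of Brandt et al.~\cite{assignment}. Passing to a homogeneous
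subgrid is a standard way to prove lower bounds in the dimension theory of
partial orders~\cite{trotter}.

\section{Conclusions and Future Work}\label{sec:open}

In the worst case, a voter with ties contributes as much to a majority graph as
two voters without ties, for every electorate size other than two. For all
sufficiently large odd electorates, requiring a tournament lowers the worst case
by exactly one voter.

Several cases remain open. We do not know the least odd $k$ with
$\price_T(k)>k$. It is at least 7, and the threshold in our proof of
Theorem~\ref{thm:tournaments} is far larger. For large even $k$ our bounds on
$\price_T(k)$ differ by two. We also do not know the complexity of
$k$-Replacement for odd $k \ge 7$, or how few candidates are enough to force the
doubling.

\end{document}
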